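\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{On Killed Normal Variance-Mean Mixtures\\ and Green Functions with Constant Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal variance-mean mixture is the position of a Brownian motion with constant drift at an independent random time. We study the shape of its density when the motion is killed on leaving a convex domain in $\R^p$. For $p\geq 2$, any constant drift and any constant nonnegative killing rate, we show that the Green function $G$ with a fixed pole has convex superlevel sets. This extends the classical theorems of Gabriel and Borell to convection-diffusion operators. For $p\geq 3$ we show that $G^{-2/(p-1)}$ is convex, and that no smaller positive exponent works for all drifts and domains. We also obtain convex superlevel sets for every mixing density $g$ such that $\tau^{p/2-1}g(1/\tau)$ is log-concave. This covers the killed generalized hyperbolic densities of index $\lambda\leq p/2$.
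\end{abstract}

\section{Introduction}
Let $B$ be a standard Brownian motion in $\R^p$, let $\mu,\beta\in\R^p$, let $A$ be an invertible $p\times p$ matrix, and put
\begin{equation}
\label{bm}
Y_t=\mu+\beta t+AB_t,\quad t\geq 0.
\end{equation}
If $X>0$ is independent of $B$ and has density $g$, then the law of $Y_X$ is a normal variance-mean mixture (Barndorff-Nielsen, Kent and S{\o}rensen 1982). The generalized inverse Gaussian choice
\begin{equation}
\label{gig}
g(t)\propto t^{\lambda-1}\exp\left[-\frac12\left(\chi t^{-1}+\psi t\right)\right],\quad \chi,\psi\geq 0,
\end{equation}
gives the multivariate generalized hyperbolic (MGH) family. Following Yu (2011), we say that a function $f$ has convex contours if all the sets $\{f\geq c\}$ are convex. Yu proved that every MGH density has this property. His reason is that, along any line, such a density is proportional to a univariate generalized hyperbolic density, which he showed to be unimodal by total positivity.

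We ask whether convex contours survive an absorbing boundary, where that reduction to one dimension is not available. Throughout, $D\subset\R^p$ is an open convex set containing $\mu$, not necessarily bounded or smooth. The process (\ref{bm}), killed on leaving $D$, has the transition density
\begin{equation}
\label{kernel}
k(t,y)=\varphi(t,y)\,S(t,y).
\end{equation}
Here $\varphi(t,\cdot)$ is the normal density of $Y_t$, and $S(t,y)$ is the probability that the bridge from $\mu$ to $y$ of duration $t$ stays in $D$. The factor $S$ does not depend on $\beta$. For a nonnegative function $g$, the killed mixture is
\begin{equation}
\label{mix}
f(y)=\int_0^\infty k(t,y)\,g(t)\,{\rm d}t\in[0,\infty].
\end{equation}
When $g$ is the density of $X$, this is proportional to the density of $Y_X$ given survival up to time $X$. The most important case is exponential mixing, which gives the Green function
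\begin{equation}
\label{green}
G(y)=\int_0^\infty k(t,y)\,e^{-qt}\,{\rm d}t,\quad q\geq 0.
\end{equation}
When finite, it solves the Dirichlet problem in $D$ for
$$\tfrac12\,{\rm div}(AA^\top\nabla G)-\beta\cdot\nabla G-qG=-\delta_\mu.$$

Without drift, the shape of $G$ is a classical subject. For the Laplacian, convex contours follow from conformal mapping in the plane, and are due to Gabriel (1957) when $p=3$. Borell (1984) allowed a killing rate and proved that, for $p\geq3$, the function $G^{-1/(p-2)}$ is convex jointly in $y$ and the pole. Gabriel's method developed into a theory of convex rings (Lewis 1977; Caffarelli and Spruck 1982; Bianchini, Longinetti and Salani 2009); see Zhang (2026) for a survey of level-set convexity. Joint convexity has recently been obtained for spectral Green kernels by Liang and Wang (2026).

A drift cannot simply be transformed away. If $A$ is the identity, then $G$ equals $e^{\beta\cdot(y-\mu)}$ times a driftless Green function, but an exponential factor does not in general preserve convex contours. Moreover, each of the two classical approaches proves a stronger statement, and both of these statements are false for $\beta\neq0$ (Proposition~\ref{routes}). Our main result is that the theorem for a fixed pole remains true. To our knowledge, neither part was known for a general convex domain when $\beta\neq 0$.

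\begin{theorem}
\label{thm1}
Let $G$ be given by (\ref{green}), with $D$ convex, $\beta\in\R^p$ and $q\geq 0$.
\begin{itemize}
\item[i]
If $p\geq2$, then $G$ has convex contours.
\item[ii]
If $p\geq3$, then $G^{-2/(p-1)}$ is convex on $D$.
\end{itemize}
\end{theorem}

Thus a point source in a uniform flow, inside a convex region with absorbing walls, produces a steady plume whose regions of concentration at least $c$ are convex, whatever the speed of the flow. In three dimensions $1/G$ is convex, exactly as without drift. For $p\geq4$ the exponent $2/(p-1)$ is larger than Borell's driftless exponent $1/(p-2)$, and this loss is unavoidable (Proposition~\ref{sharp}).

Part (i) is a special case of a result on general mixing densities, which rests on a concavity property of the kernel.

\begin{theorem}
\label{thm2}
Let $p\geq1$, let $D$ be convex, and let $\beta\in\R^p$.
\begin{itemize}
\item[i]
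The function $t\log\left[t^{p/2}k(t,y)\right]$ is concave in $(t,y)\in(0,\infty)\times D$. In particular, $k$ has convex contours in space-time.
\item[ii]
If $\tau^{p/2-1}g(1/\tau)$ is log-concave in $\tau\in(0,\infty)$, then the killed mixture $f$ in (\ref{mix}) has convex contours.
\end{itemize}
\end{theorem}

The closest earlier result is that of Borell (1993): if $\beta=0$, then $s\log[s^pk(s^2,y)]$ is concave jointly in $s$, $y$ and the starting point. Part (i) gives up the freedom in the starting point and in return works with $t$ rather than $\sqrt t$. This is what accommodates a drift, since $y-\beta t$ is linear in $(t,y)$.

For the MGH family we obtain the following.

\begin{corollary}
\label{coro1}
Let $f$ be the killed mixture (\ref{mix}), with $D$ convex, $\beta\in\R^p$ and $g$ as in (\ref{gig}).
\begin{itemize}
\item[i]
If $\lambda\leq p/2$, then $f$ has convex contours.
\item[ii]
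If $\lambda=1-n/2$ for an integer $n\geq1$ with $p+n\geq3$, then $f^{-2/(p+1-2\lambda)}$ is convex on $D$.
\end{itemize}
\end{corollary}

Part (i) includes all normal inverse Gaussian and skew Student laws, and the asymmetric Laplace laws when $p\geq2$. In these models the highest density regions stay convex after conditioning on the event that the underlying Brownian path has not left $D$. Some restriction on $\lambda$ is needed, in contrast with the case $D=\R^p$.

Theorem~\ref{thm2} is proved by inverting time in the Brownian bridge. Theorem~\ref{thm1}(ii) uses a three-point maximum principle of the kind introduced by Korevaar (1983) and Kennington (1985). The new step is to treat the direction of the drift as one more variable in the maximization. At an extremal configuration the drift can be taken along the chord through the three points, and turning it with the chord supplies the term that the usual argument lacks. Section~2 describes the limits of these results, and Section~3 contains the proofs.

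\section{Sharpness and Counterexamples}
In this section $A$ is the identity matrix. The exponents in both theorems are best possible, in the following sense.

\begin{proposition}
\label{sharp}
\begin{itemize}
\item[i]
Let $p\geq3$, $q=0$, $\beta\neq0$ and $0<r<2/(p-1)$. Then $G^{-r}$ is not convex when $D$ is $\R^p$ or a sufficiently large ball centered at $\mu$.
\item[ii]
Let $p\geq2$, $\beta=0$ and $\epsilon>0$. There are a half-space $D$ and a density $g$ such that $\tau^{p/2-1+\epsilon}g(1/\tau)$ is log-concave but $f$ does not have convex contours.
\item[iii]
Let $p\geq3$, $\beta=0$ and $\lambda>(p+1)/2$. There are a convex wedge $D$ and a gamma density $g$ of shape $\lambda$ such that $f$ does not have convex contours.
\end{itemize}
\end{proposition}

For $p\geq3$, Corollary~\ref{coro1}(i) therefore holds up to $\lambda=p/2$ and fails beyond $\lambda=(p+1)/2$. We have not settled the range $p/2<\lambda\leq(p+1)/2$, whose right endpoint corresponds to the hyperbolic laws.

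The next result shows that, in the presence of drift, the pole can neither be allowed to vary nor be replaced by a convex body.

\begin{proposition}
\label{routes}
Let $p\geq2$, $q=0$ and $\beta\neq0$.
\begin{itemize}
\item[i]
For some convex $D$, the Green function does not have convex contours as a function of $(\mu,y)\in D\times D$.
\item[ii]
For some box $C\subset\R^p$, the probability that the process (\ref{bm}) ever hits $C$ does not have convex contours as a function of $\mu$.
\end{itemize}
\end{proposition}

\section{Derivation of Main Results}
By an affine change of variables we take $A$ to be the identity and, unless stated otherwise, $\mu=0$. The symbols $\alpha_1,\alpha_2$ denote positive weights with sum one, and we write
$$y_0=\alpha_1y_1+\alpha_2y_2.$$
Thus $f$ has convex contours iff $f(y_0)\geq\min\{f(y_1),f(y_2)\}$ for all such triples.

We use two standard facts about Brownian paths. First, if $D$ is a half-space whose boundary is at distances $d_0$ and $d_1$ from the endpoints of the bridge, then the reflection principle gives
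\begin{equation}
\label{half}
S=1-\exp(-2d_0d_1/t).
\end{equation}
Second, Wiener measure $\mathsf P$ is log-concave (Borell 1974): if $E_0,E_1,E_2$ are Borel subsets of $C([0,\infty),\R^p)$ and $E_0\supset\alpha_1E_1+\alpha_2E_2$, then
\begin{equation}
\label{wiener}
\mathsf P(E_0)\geq\mathsf P(E_1)^{\alpha_1}\mathsf P(E_2)^{\alpha_2}.
\end{equation}
The use of this kind of inequality for killed Brownian motion at a fixed time goes back to Brascamp and Lieb (1976). Time inversion lets us vary the time as well.

\begin{lemma}
\label{lem1}
The function $t\log S(t,y)$ is concave on $(0,\infty)\times D$.
\end{lemma}

\begin{proof}
Put $b(0)=0$ and
$$b(s)=s\left(\frac yt+B_{1/s-1/t}\right),\quad 0<s\leq t.$$
This is a continuous Gaussian process with mean $sy/t$. Its coordinates are independent, with covariance $s(1-s'/t)$ for $s\leq s'$. Hence it is the bridge from $0$ to $y$. For $\tau>0$ and $z\in\R^p$ consider the Borel set
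$$E(\tau,z)=\{\omega:\ z+\omega(v)\in(\tau+v)D\ \mbox{ for all } v\geq0\},$$
and let $Q(\tau,z)=\mathsf P(E(\tau,z))$. The substitution $v=1/s-1/t$ shows that $S(t,y)=Q(1/t,y/t)$.

Since $D$ is convex, $aD+a'D=(a+a')D$ for $a,a'>0$. Therefore
$$\alpha_1E(\tau_1,z_1)+\alpha_2E(\tau_2,z_2)\subset E(\alpha_1\tau_1+\alpha_2\tau_2,\ \alpha_1z_1+\alpha_2z_2),$$
and $\log Q$ is concave by (\ref{wiener}). Its perspective $t\log Q(\tau/t,z/t)$ is then concave in $(t,\tau,z)$. Setting $\tau=1$ and $z=y$ proves the claim.
\end{proof}

The next lemma is a limiting case of an inequality of Ball (1988) for integrals of log-concave functions along rays. We include the usual transport proof.

\begin{lemma}
\label{lem2}
If $\Phi:(0,\infty)\times\R^p\to[-\infty,\infty)$ is concave, then
$$F(y)=\int_0^\infty e^{\Phi(t,y)/t}\,\frac{{\rm d}t}t$$
has convex contours.
\end{lemma}

\begin{proof}
Suppose $F(y_1),F(y_2)>c>0$. It suffices to show that $F(y_0)\geq c$. Write $\phi_i(t)=e^{\Phi(t,y_i)/t}$ for $i=0,1,2$. For $i=1,2$, the set $\{\phi_i>0\}$ is an interval, and $\phi_i$ is continuous in its interior. That interior contains a compact interval on which $\int\phi_i\,{\rm d}t/t=c$. Parametrize this compact interval by the increasing $C^1$ function $t_i(s)$, $0\leq s\leq c$, that satisfies $t_i'/t_i=1/\phi_i(t_i)$.

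Let $t_0=\alpha_1t_1+\alpha_2t_2$ and $w_i=\alpha_it_i/t_0$, so that $w_1+w_2=1$. Concavity of $\Phi$ gives
$$\phi_0(t_0)\geq\phi_1(t_1)^{w_1}\phi_2(t_2)^{w_2}.$$
By the inequality of arithmetic and geometric means,
$$\frac{t_0'}{t_0}=\frac{w_1}{\phi_1(t_1)}+\frac{w_2}{\phi_2(t_2)}\geq\phi_1(t_1)^{-w_1}\phi_2(t_2)^{-w_2}.$$
Hence $F(y_0)\geq\int_0^c\phi_0(t_0)\,(t_0'/t_0)\,{\rm d}s\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By (\ref{kernel}),
$$t\log\left[t^{p/2}k(t,y)\right]=-\frac{pt}2\log(2\pi)-\frac12\|y-\beta t\|^2+t\log S(t,y),$$
which is concave by Lemma~\ref{lem1}. Because $t\log t$ is convex, $t\log[k(t,y)/c]$ is also concave for each $c>0$. It is nonnegative exactly where $k\geq c$, so part (i) holds.

For part (ii), let $h(\tau)=\tau^{p/2-1}g(1/\tau)$. The function $t\log h(1/t)$ is a restriction of the perspective of $\log h$, so it is concave. With $\log0=-\infty$, the function
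$$\Phi(t,y)=t\log\left[t^{p/2}k(t,y)\right]+t\log h(1/t)$$
is therefore concave on $(0,\infty)\times\R^p$. Since $e^{\Phi(t,y)/t}/t=k(t,y)g(t)$, Lemma~\ref{lem2} applies.
\end{proof}

We turn to power convexity. Suppose that $p\geq3$ and $D$ is bounded. For $\kappa>0$ define the driftless Green function
$$H(y)=\int_0^\infty(2\pi t)^{-p/2}\exp\left(-\frac{\|y\|^2}{2t}-\frac{\kappa^2t}2\right)S(t,y)\,{\rm d}t.$$
It has the following properties.
\begin{itemize}
\item[(a)]
On $D\setminus\{0\}$, $H$ is positive and smooth, and $\Delta H=\kappa^2H$.
\item[(b)]
The function $\|y\|^{p-2}H(y)$ is bounded and has a positive limit as $y\to0$.
\item[(c)]
We have $H(y)\to0$ as $y\to\partial D$.
\end{itemize}
Property (a) is classical (see Chung and Zhao 1995). For (b), substitute $t=\|y\|^2s$ and use dominated convergence, noting that $S(\|y\|^2s,y)\to1$. For (c), compare $D$ with a supporting half-space at a boundary point nearest to $y$. By (\ref{half}) this gives $S(t,y)\leq2\,{\rm diam}(D)\,{\rm dist}(y,\partial D)/t$.

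\begin{lemma}
\label{lem3}
Let $p\geq3$, let $D$ be bounded and convex, and let $\kappa>0$ and $0<m<(p-1)/2$. For every $\theta\in\R^p$ with $\|\theta\|=\kappa$, the function
$$u_\theta(y)=\left[e^{\theta\cdot y}H(y)\right]^{-1/m}$$
is convex on $D$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and put
$$\tilde u_\theta(y)=\left[e^{\theta\cdot y}(H(y)+\epsilon)\right]^{-1/m}.$$
Both $u_\theta$ and $\tilde u_\theta$ vanish at the origin, and $0<\tilde u_\theta<u_\theta$ elsewhere. Define
\begin{equation}
\label{ratio}
R=\sup\frac{\tilde u_\theta(y_0)}{\alpha_1u_\theta(y_1)+\alpha_2u_\theta(y_2)},
\end{equation}
where the supremum is over distinct $y_1,y_2\in D$, over $\alpha_1\in(0,1)$, and over all $\theta$ with $\|\theta\|=\kappa$. It suffices to prove $R\leq1$ and then let $\epsilon\downarrow0$. Suppose instead that $1<R\leq\infty$.

\medskip
{\it Step 1: the supremum is attained.}
Let $\gamma=(p-2)/m$. Since $m<(p-1)/2\leq p-2$, we have $\gamma>1$. By (b) there is $c>0$ such that, uniformly in $\theta$,
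\begin{equation}
\label{pole}
u_\theta(y)\sim\tilde u_\theta(y)\sim c\|y\|^\gamma\quad\mbox{as } y\to0.
\end{equation}
Choose $c'\in(0,c)$ with $c/c'<R$. Let $\ell(y)=\zeta(\|y\|)$, where $\zeta(r)=c'r^\gamma$ for $r\leq r_1$ and $\zeta$ continues along its tangent line for $r>r_1$. Then $\ell$ is convex, and
$$\ell(y)\leq\min\left\{c'\|y\|^\gamma,\ c'\gamma r_1^{\gamma-1}\|y\|\right\}.$$
Uniformly in $\theta$, we have $u_\theta\geq c'\|y\|^\gamma$ on a neighborhood of $0$, and $u_\theta$ is bounded away from zero on the rest of $D$. As $\gamma>1$ and $D$ is bounded, a small $r_1$ makes $\ell\leq u_\theta$ on $D$ for all $\theta$. The ratio in (\ref{ratio}) is then at most $\tilde u_\theta(y_0)/\ell(y_0)$ for $y_0\neq0$, and this bound tends to $c/c'<R$ as $y_0\to0$. Hence $y_0$ stays away from $0$ along a maximizing sequence.

Pass to a subsequence along which $y_1,y_2,\alpha_1$ and $\theta$ converge. By (c), $\tilde u_\theta$ extends continuously to $\overline D$ with finite values, whereas $u_\theta\to\infty$ at $\partial D$. If one of the weights tends to $0$, or if $y_1$ and $y_2$ have the same limit, then the upper limit of the ratio is at most the value of $\tilde u_\theta/u_\theta$ at the limit of $y_0$. This value is less than one. If both weights have positive limits and some $y_i$ tends to $\partial D$, then the ratio tends to $0$. These cases are thus excluded. It follows that $R$ is finite and is attained at an admissible $(y_1,y_2,\alpha_1,\theta)$ with $y_0\neq0$.

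\medskip
{\it Step 2: first-order conditions.}
Fix this maximizer, and write $u=u_\theta$ and $v=\tilde u_\theta/R$. Replacing $\theta$ by another vector $\vartheta$ of length $\kappa$ multiplies both functions by $e^{-(\vartheta-\theta)\cdot y/m}$. By (\ref{ratio}), for all admissible $(y_1,y_2,\alpha_1,\vartheta)$ we therefore have
\begin{equation}
\label{Z}
Z\equiv v(y_0)-\alpha_1e^{-\alpha_2\eta}u(y_1)-\alpha_2e^{\alpha_1\eta}u(y_2)\leq0,
\qquad \eta\equiv\frac{(\vartheta-\theta)\cdot(y_1-y_2)}m.
\end{equation}
Equality holds at the maximizer, where $\eta=0$. At that point put
$$a_1=u(y_1),\quad a_2=u(y_2),\quad a_0=v(y_0)=\alpha_1a_1+\alpha_2a_2,$$
and write $y_1-y_2=L\mathbf e$ with $L>0$ and $\|\mathbf e\|=1$. We may assume $a_1\geq a_2$.

By (\ref{pole}), $u$ is differentiable at the origin, with zero gradient. Thus we may differentiate $Z$ in $y_1$, $y_2$ and $\alpha_1$, keeping $\vartheta=\theta$. This gives
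\begin{equation}
\label{first}
\nabla v(y_0)=\nabla u(y_1)=\nabla u(y_2)\equiv P,\qquad P\cdot\mathbf e=\frac{a_1-a_2}L.
\end{equation}
If $y_1$ or $y_2$ were the origin, we would get $P=0$ and $a_1=a_2=0$, which is impossible for distinct points. So all three points lie in $D\setminus\{0\}$.

\medskip
{\it Step 3: the differential equation.}
By (a) and $\|\theta\|=\kappa$, the function $U=e^{\theta\cdot y}H$ satisfies $\Delta U=2\theta\cdot\nabla U$. The function $\tilde U=e^{\theta\cdot y}(H+\epsilon)$ satisfies
$$\Delta\tilde U-2\theta\cdot\nabla\tilde U=-\epsilon\kappa^2e^{\theta\cdot y}<0.$$
Raising to the power $-1/m$, we obtain on $D\setminus\{0\}$
$$\Delta u=(m+1)\frac{\|\nabla u\|^2}u+2\theta\cdot\nabla u,\qquad
\Delta v>(m+1)\frac{\|\nabla v\|^2}v+2\theta\cdot\nabla v.$$
Define
$$T=a_0^2\,\Delta v(y_0)-\alpha_1a_1^2\,\Delta u(y_1)-\alpha_2a_2^2\,\Delta u(y_2).$$
When we insert (\ref{first}), the terms in $\|P\|^2$ cancel because $a_0=\alpha_1a_1+\alpha_2a_2$. What remains is
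\begin{equation}
\label{lower}
T>2(\theta\cdot P)\left(a_0^2-\alpha_1a_1^2-\alpha_2a_2^2\right)=-2(\theta\cdot P)\,\alpha_1\alpha_2(a_1-a_2)^2.
\end{equation}

\medskip
{\it Step 4: second-order conditions.}
For a unit vector $\xi$, move the points along
$$y_i(s)=y_i+sa_i\xi,\quad i=0,1,2.$$
This preserves the relation $y_0=\alpha_1y_1+\alpha_2y_2$. If $\vartheta=\theta$ is kept fixed, the second derivative of $Z$ at $s=0$ is
$$T_\xi=a_0^2\,\partial_\xi^2v(y_0)-\alpha_1a_1^2\,\partial_\xi^2u(y_1)-\alpha_2a_2^2\,\partial_\xi^2u(y_2).$$
Thus $T_\xi\leq0$ for every $\xi$. Since $T$ is the sum of the $T_\xi$ over an orthonormal basis, $T\leq0$. If $a_1=a_2$, this already contradicts (\ref{lower}).

Suppose $a_1>a_2$. At the maximizer,
\begin{equation}
\label{Zeta}
\frac{\partial Z}{\partial\eta}=\alpha_1\alpha_2(a_1-a_2)>0.
\end{equation}
Varying $\vartheta$ alone in (\ref{Z}), we see that $\theta$ is a local maximum of $\vartheta\cdot\mathbf e$ on the sphere $\|\vartheta\|=\kappa$. Hence $\theta=\kappa\mathbf e$, that is, the drift points along the chord. By (\ref{first}), inequality (\ref{lower}) becomes
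\begin{equation}
\label{lower2}
T>-2J,\qquad J\equiv\frac{\kappa\,\alpha_1\alpha_2(a_1-a_2)^3}L>0.
\end{equation}

Now let $\xi$ be orthogonal to $\mathbf e$. Move the points as before, but turn the drift with the chord by taking
$$\vartheta(s)=\kappa\,\frac{y_1(s)-y_2(s)}{\|y_1(s)-y_2(s)\|}.$$
Then
$$\eta(s)=\frac\kappa m\left(\sqrt{L^2+s^2(a_1-a_2)^2}-L\right),$$
so $\eta(0)=\eta'(0)=0$ and $\eta''(0)=\kappa(a_1-a_2)^2/(mL)$. By (\ref{Zeta}), the second derivative of $Z$ along this path is $T_\xi+J/m$, which must be nonpositive. Sum over $p-1$ orthonormal vectors $\xi$ orthogonal to $\mathbf e$, and add $T_{\mathbf e}\leq0$. Since $m<(p-1)/2$, we get
$$T\leq-\frac{p-1}m\,J<-2J.$$
This contradicts (\ref{lower2}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $g(t)=e^{-qt}$ we have $\tau^{p/2-1}g(1/\tau)=\tau^{p/2-1}e^{-q/\tau}$, which is log-concave when $p\geq2$. So part (i) follows from Theorem~\ref{thm2}.

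For part (ii), assume first that $D$ is bounded and $q>0$. Then $G(y)=e^{\beta\cdot y}H(y)$ with $\kappa^2=\|\beta\|^2+2q$. Consider a line with unit direction $\mathbf e$. Since $|\beta\cdot\mathbf e|\leq\kappa$ and $p\geq2$, there is a vector $\theta$ with $\|\theta\|=\kappa$ and $\theta\cdot\mathbf e=\beta\cdot\mathbf e$. On this line, $G^{-1/m}$ is a positive constant multiple of $u_\theta$. By Lemma~\ref{lem3}, $G^{-1/m}$ is therefore convex on $D$ for $0<m<(p-1)/2$, and we may let $m\uparrow(p-1)/2$.

In general, apply this to $D_n=D\cap\{\|y\|<n\}$ and $q_n=q+1/n$. Bridge paths are bounded, so the corresponding Green functions increase to $G$. Convexity passes to the pointwise limit.
\end{proof}

{\bf Remark}. With the drift held fixed, Step 4 gives only $T\leq0$. This is compatible with (\ref{lower}) whenever $a_1\neq a_2$ and $\theta\cdot P>0$, which is why the standard argument breaks down downstream of the pole. Turning the drift gains $J/m$ in each of the $p-1$ transverse directions, and this is exactly enough at the optimal exponent.

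\begin{proof}[Proof of Corollary~\ref{coro1}]
For (\ref{gig}), the function $\tau^{p/2-1}g(1/\tau)$ is proportional to
$$\tau^{p/2-\lambda}\exp\left(-\frac{\chi\tau}2-\frac\psi{2\tau}\right).$$
This is log-concave if $\lambda\leq p/2$, so Theorem~\ref{thm2} gives part (i). For part (ii), take the Green function of $D\times\R^n$ with drift $(\beta,0)$ and killing rate $\psi/2$. At a point $(y,z)$ with $\|z\|^2=\chi$ it equals
$$\int_0^\infty k(t,y)\,(2\pi t)^{-n/2}\exp\left(-\frac\chi{2t}-\frac{\psi t}2\right){\rm d}t,$$
which is a constant multiple of $f(y)$. Apply Theorem~\ref{thm1}(ii) in dimension $p+n$, keep $z$ fixed, and note that $p+n-1=p+1-2\lambda$.
\end{proof}

It remains to prove the two propositions. Convex contours are preserved by positive multiples, positive powers, affine substitutions and pointwise limits. Most of the counterexamples use these operations to arrive at
\begin{equation}
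\label{bad}
(a,b)\mapsto ab^{-\sigma},\quad a,b>0,\qquad\mbox{with } 0<\sigma<1.
\end{equation}
This function does not have convex contours, because the set $\{a\geq b^\sigma\}$ is not convex. We also use the following consequence of Laplace's method, valid for every real $j$:
\begin{equation}
\label{laplace}
\int_0^\infty t^{-j-1/2}\exp\left[-\frac{(s-t)^2}{2t}\right]{\rm d}t\sim\sqrt{2\pi}\,s^{-j}\quad\mbox{as } s\to\infty.
\end{equation}
Let $e_1,\ldots,e_p$ be the coordinate vectors. When $\beta\neq0$, rotation and Brownian scaling allow us to assume $\beta=e_p$.

\begin{proof}[Proof of Proposition~\ref{sharp}]
For $D=\R^p$, formula (\ref{laplace}) shows that $G(se_p)^{-r}$ is asymptotic to a positive multiple of $s^{r(p-1)/2}$. It tends to infinity sublinearly, which a convex function cannot do. So convexity fails at some triple of points. By monotone convergence it fails at the same triple in all large balls. This proves part (i).

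For part (ii) we may assume $\epsilon<1$, since positive powers of $\tau$ are log-concave. Given $\delta>0$ and $n>1$, let $D=\{y:\ y\cdot e_1>-\delta\}$, and define a compactly supported density $g$ by
$$\tau^{p/2-1+\epsilon}g(1/\tau)\propto\exp\left(\frac\tau{2\delta^2}\right)\mathbf 1_{[1/n,\,n]}(\tau).$$
The right side is log-concave. For $a,b>0$ put $y=\delta(a-1)e_1+(\delta^{-1}+\delta b)e_2$, so that $\|y\|^2=\delta^{-2}+2b+O(\delta^2)$. By (\ref{half}), up to a factor free of $a$ and $b$, the value $f(y)$ equals
$$\int_{1/n}^n\tau^{-1-\epsilon}\exp\left[-\frac\tau2\left(\|y\|^2-\delta^{-2}\right)\right]\frac{1-e^{-2\delta^2a\tau}}{2\delta^2}\,{\rm d}\tau.$$
As $\delta\to0$ and then $n\to\infty$, this tends to $\Gamma(1-\epsilon)\,ab^{-(1-\epsilon)}$. By (\ref{bad}), convex contours must fail for some $\delta$ and $n$.

For part (iii), since $2\lambda-p>1$, we can choose $\nu\geq1$ with
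$$\lambda-p/2<\nu<2\lambda-p.$$
Let $D=W\times\R^{p-2}$, where $W$ is the planar wedge with vertex $0$, opening $\pi/\nu$ and bisector $e_1$. Take $\mu=\delta e_1$ and $y=\delta ae_1+be_3$. The series for the heat kernel of a wedge (see Ba\~nuelos and Smits 1997), evaluated on the bisector, gives $S(t,y)=\Sigma(\delta^2a/t)$, where
$$\Sigma(z)=4\nu e^{-z}\sum_{j=1,3,5,\ldots}I_{j\nu}(z)$$
and $I_\nu$ is the modified Bessel function of the first kind. Thus $z^{-\nu}\Sigma(z)$ has a positive limit at $0$. It is bounded on $(0,\infty)$ because $\Sigma\leq1$. For $g(t)\propto t^{\lambda-1}e^{-\psi t/2}$, the value $f(y)$ is proportional to
$$\delta^{-2\nu}\int_0^\infty t^{\lambda-1-p/2}\exp\left[-\frac{\psi t}2-\frac{\delta^2(a-1)^2+b^2}{2t}\right]\Sigma(\delta^2a/t)\,{\rm d}t.$$
Let $\delta,\psi\to0$. Dominated convergence applies since $\nu>\lambda-p/2$. The limit is a positive multiple of $(ab^{-\sigma})^\nu$ with $\sigma=2-(2\lambda-p)/\nu\in(0,1)$. Again (\ref{bad}) gives the claim.
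\end{proof}

\begin{proof}[Proof of Proposition~\ref{routes}]
Let $D=(0,\infty)^{p-1}\times\R$, $\mu=\delta a(e_1+\cdots+e_{p-1})$ and $y=\mu+nbe_p$. By (\ref{half}) and independence of the coordinates, the Green function at $(\mu,y)$ is
$$\int_0^\infty(2\pi t)^{-p/2}\exp\left[-\frac{(nb-t)^2}{2t}\right]\left(1-e^{-2\delta^2a^2/t}\right)^{p-1}{\rm d}t.$$
Divide by $\delta^{2(p-1)}$ and let $\delta\to0$. Then multiply by $n^{3(p-1)/2}$ and let $n\to\infty$. By (\ref{laplace}), the limit is a positive multiple of $(ab^{-3/4})^{2(p-1)}$. In view of (\ref{bad}), this proves part (i).

For part (ii), let $C_n=[-n,n]^{p-1}\times[0,1]$ and $\mu=(nz,-n^2t)$, where $z\in\R^{p-1}$ and $t>0$. The last coordinate of the process first reaches $0$ at a time $T_n$ with $T_n/n^2\to t$ in probability. It leaves $[0,1]$ for good after a further finite time whose law does not depend on $n$. The other coordinates are independent of the last one. Hence the probability of hitting $C_n$ tends to
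$$V(t,z)=\Pr\left(z+\sqrt t\,N\in[-1,1]^{p-1}\right),$$
where $N$ is standard normal in $\R^{p-1}$.

Suppose $V$ had convex contours. Then the closure of $\{V\geq3/4\}$ would be convex. It contains $(0,e_1)$, and it contains $(t_0,0)$ for some small $t_0>0$. By continuity of $V$ for $t>0$, we would have, for all $0<s\leq1$,
$$\frac34\leq V\left(st_0,(1-s)e_1\right)\leq\Pr\left(N_1\leq\sqrt{s/t_0}\right).$$
The right side tends to $1/2$ as $s\to0$, a contradiction. So the hitting probability of some $C_n$ does not have convex contours.
\end{proof}

\end{document}
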